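\documentclass[onecolumn,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{geometry}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{problem}{Problem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newenvironment{pf}[1][Proof]{\par\noindent\textit{#1:} }{\hfill$\blacksquare$\par\medskip}

\title{\LARGE\bf Sensor Design for Linear Systems:\\ Quasi-Periodic Optima on a Set of Positive Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the design of a time-varying sensor for the Kalman filter of a time-invariant linear system. The sensor has bounded gain, fixed isotropic noise, and fewer outputs than the system has states. The cost is the long-run mean square error. For all such dimensions, we show that on a set of systems of positive Lebesgue measure no periodic design is optimal, and neither is any schedule of finitely many sensors. The optimal sensor instead moves quasi-periodically along an analytic closed curve. On this set, the best schedule of $N$ freely designed sensors exceeds the optimal cost by $N^{-4+o(1)}$. When the sensing is divided among $k$ nodes, the curve becomes a $k$-dimensional torus and the excess is $N^{-2-2/k+o(1)}$. The systems are small perturbations of an explicit rotationally symmetric family, stable or unstable, and their proportion tends to one as the perturbation shrinks. We do not estimate the admissible size of the perturbation. The proof combines an exact solution of the symmetric problem, a KAM iteration, and an inequality that compares the resulting design with every other design.
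\end{abstract}

\section{Introduction}
\subsection{Motivation and Prior Work}
In sensor scheduling one chooses, at each time, one of finitely many given sensors so as to minimize an estimation error \cite{meier}. In sensor design the sensor itself is chosen from a continuum. Maity, Hartman and Baras \cite{maity} treat scheduling as a special case of time-varying design and extract schedules from a relaxed design. They also report that optimal schedules settle quickly into a periodic pattern, and they suggest using this to solve infinite-horizon problems. This raises a converse question. Does an optimal \emph{design} also become periodic, at least for almost every system? If so, it uses finitely many sensors, and infinite-horizon design reduces to scheduling with a well-chosen library.

Several results point towards a positive answer. When the admissible information matrices form a convex set, the design problem is convex \cite{maity}, and averaging over time shifts shows that time variation is not needed. For scheduling, periodic behavior is observed in \cite{hovareshti} and studied in \cite{orihuela}. A periodic schedule is exactly optimal for certain models with smart sensors \cite{han}. In general, periodic schedules approach the optimal average cost \cite{zhao,mo}, although aperiodic words do occur in scalar problems with threshold policies \cite{dance}. In ergodic optimization, periodic optima are generic \cite{contreras}, and they were recently shown to be typical in a measure-theoretic sense for expanding circle maps \cite{gao} and for Lipschitz costs on subshifts of finite type \cite{hao}.

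A sensor with fewer outputs than states gives a nonconvex set of information matrices, even when the sensor matrix ranges over a ball. Time-invariant sensors of this kind are optimized in \cite{belabbas}. We know of no earlier result on whether the time-varying optimum is typically periodic.

\subsection{Contribution of This Work}
We answer the question in the negative. First, we solve the design problem exactly for a family of rotationally symmetric systems, using a convexity that appears in the eigenvalues of the information matrix. Second, we show that for most small perturbations of these systems the optimal design is quasi-periodic (Theorem~\ref{T:main}). This is the main step: symmetric systems form a null set, and breaking the symmetry could lock the sensor into a cycle. Third, for the same systems we determine, up to constant factors, the loss caused by using only $N$ sensors or a period of at most $N$ (Theorem~\ref{T:library}).

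The mechanism is the one behind incommensurate ground states of the Frenkel--Kontorova model \cite{aubry}. We use Percival's averaged action \cite{percival} and the Lagrangian form of the Kolmogorov--Arnold--Moser (KAM) iteration \cite{salamon,levi}, which de la Llave \cite{llave} extended to long-range interactions. That KAM tori minimize the action is classical for convex Lagrangians \cite{mather}. Here the cost has infinite memory, is not convex in the sensor, and may be unbounded, and the torus need not fill the set of sensors. We therefore give all proofs in full.

Section~\ref{S:formulation} states the problems. Section~\ref{S:main} contains the results and their proofs, Section~\ref{S:example} gives an example, and Section~\ref{S:conclusion} concludes.

\section{Problem Formulation}\label{S:formulation}
Consider
\begin{align}
X_{t+1}=AX_t+W_t,\qquad Y_t=C_tX_t+V_t,
\end{align}
with $X_t\in\R^n$. The variables $X_0$, $W_t$, $V_t$ are independent and Gaussian, with covariances $\Sigma_0\succ0$, $\W\succ0$ and $\rho^{-1}I$, where $\rho>0$ is fixed. The coordinates of the state are divided among $k\ge1$ nodes. Node $i$ sees $n_i$ coordinates and has $p_i$ outputs, with $1\le p_i<n_i$. The admissible sensors form the convex set
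\[
\mathsf C=\{\mathrm{diag}(C^1,\dots,C^k):\ C^i\in\R^{p_i\times n_i},\ \|C^i\|\le1\},
\]
where $\|\cdot\|$ is the spectral norm. The main case is $k=1$, in which $\mathsf C$ is the unit ball of $p\times n$ matrices. Neither $A$ nor $\W$ has to be block diagonal. The Kalman error covariances satisfy
\begin{align}\label{E:kalman}
P_t^{-1}=P_{t|t-1}^{-1}+R_t,\qquad P_{t+1|t}=AP_tA\T+\W,\qquad P_{0|-1}=\Sigma_0,
\end{align}
with $R_t=\rho C_t\T C_t$.

\begin{problem}[Sensor design]\label{P:design}
Find $C_0,C_1,\ldots\in\mathsf C$ minimizing
\[
J=\limsup_{T\to\infty}\frac1{T+1}\sum_{t=0}^T\tr(P_t).
\]
\end{problem}

\begin{problem}[Scheduling $N$ designed sensors]\label{P:schedule}
Minimize $J$ over sequences in $\mathsf C$ that take at most $N$ distinct values.
\end{problem}

Problem~\ref{P:design} is the average-cost form of Problem~3 in \cite{maity}, for this set of sensors. We write $J^*$ and $J_N$ for the two infima, and $J_N^{\rm per}$ for the infimum over designs of period at most $N$. Thus $J^*\le J_N\le J_N^{\rm per}$.

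Let $\G$ be the compact manifold of block-diagonal orthogonal projections whose $i$-th block has rank $p_i$. Every $\Pi\in\G$ equals $C\T C$ for some $C\in\mathsf C$. Conversely, every $C\in\mathsf C$ has $C\T C\preceq\Pi$ for some $\Pi\in\G$. Since more information reduces every $P_t$, we may take $R_t=\rho\Pi_t$ with $\Pi_t\in\G$ in all three infima. From now on a \emph{design} is such a sequence $(\Pi_t)$.

For a map $\Gamma:(\R/\pi\Z)^k\to\G$ and $\omega\in\R^k$, define the \emph{defect} of two consecutive sensors by
\[
d_{\Gamma,\omega}(\Pi,\Pi')^2=\min_\varphi\big(\|\Pi-\Gamma(\varphi)\|_F^2+\|\Pi'-\Gamma(\varphi-\omega)\|_F^2\big).
\]

\begin{defn}\label{D:qp}
Let $\Gamma$ be a real-analytic embedding, and let $\pi,\omega_1,\dots,\omega_k$ be rationally independent. The system $(A,\W)$ has a \emph{quasi-periodic optimum} with profile $\Gamma$ and frequency $\omega$ if, for each $\Sigma_0$, there are $c,K>0$ such that the following hold for all $T$.
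\begin{itemize}
\item[(i)] Every design satisfies
\[
\sum_{t=0}^T\tr(P_t)\ge(T+1)J^*-K+c\sum_{t=1}^Td_{\Gamma,\omega}(\Pi_t,\Pi_{t-1})^2 .
\]
\item[(ii)] For every $\varphi$ and $|y|\le c$, the design $\Pi_t=\Gamma(\varphi+t(\omega+y))$ satisfies
\[
\sum_{t=0}^T\tr(P_t)\le(T+1)(J^*+K|y|^2)+K .
\]
\end{itemize}
\end{defn}

So the designs $\Gamma(\varphi+t\omega)$ are optimal, and every departure from them has a quadratic cost. Finally, put
\[
D_N(\omega)=\min_{1\le q\le N}\frac{\mathrm{dist}(q\omega,\pi\Z^k)}{q}.
\]
We call $\omega$ \emph{typical} if $D_N(\omega)=N^{-1-1/k+o(1)}$. Almost every $\omega$ is typical. Indeed, the Borel--Cantelli lemma gives $\mathrm{dist}(q\omega,\pi\Z^k)\ge q^{-1/k-o(1)}$ almost everywhere. Dirichlet's theorem gives a $q\le N$ with distance $O(N^{-1/k})$, and this $q$ must then be $N^{1-o(1)}$.

\section{Optimal Sensor Design}\label{S:main}
Let $O_\theta$ be the rotation of $\R^2$ by the angle $\theta$, and let $L_\theta$ be the projection onto the line at angle $\theta$. Split the coordinates of node $i$ as $\R^2\oplus\R^{p_i-1}\oplus\R^{n_i-p_i-1}$. We call the summands the \emph{plane}, the \emph{$+$ block} and the \emph{$-$ block}. The last two may be empty. For $\alpha\in\R^k$ and positive numbers $a_i,w_i,w_+,w_-$, the \emph{reference system} is
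\begin{align}
A_\alpha=\bigoplus_{i=1}^k\big(a_iO_{\alpha_i-\pi/2}\oplus0\oplus0\big),\qquad
\W_0=\bigoplus_{i=1}^k\big(w_iI\oplus w_+I\oplus w_-I\big).
\end{align}
A perturbation is any pair $\Delta=(\Delta_A,\Delta_W)$ of $n\times n$ matrices with $\Delta_W$ symmetric, and $|\Delta|$ is its Euclidean norm.

\begin{thm}\label{T:main}
Fix $k$, dimensions $1\le p_i<n_i$, and any positive $\rho,a_i,w_i$. There are $w_+,w_->0$ such that, for every $\eta\in(0,1)$, the following hold for some $\epsilon>0$.
\begin{itemize}
\item[(a)] For each $|\Delta|\le\epsilon$, the system $(A_\alpha+\Delta_A,\W_0+\Delta_W)$ has a quasi-periodic optimum with a typical frequency, for all $\alpha$ in a subset of $[0,2\pi]^k$ of relative measure at least $1-\eta$.
\item[(b)] Some ball of radius $\epsilon$ in the space of all pairs $(A,\W)$ contains a compact set of such systems of relative Lebesgue measure at least $1-\eta$.
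\end{itemize}
\end{thm}

We solve the reference problem in Section~\ref{S:reference}, construct a candidate design for the perturbed problem in Section~\ref{S:kam}, and prove its optimality in Section~\ref{S:verify}. Section~\ref{S:library} draws the consequences for scheduling. The letters $c$ and $K$ denote positive constants that may change from line to line. In the proof of Theorem~\ref{T:main} they do not depend on $T$, the design, $\alpha$, $\Delta$ or $\epsilon$.

\subsection{Reference Design Problem}\label{S:reference}
Put $\Gamma_0(\theta)=\bigoplus_i(L_{\theta_i}\oplus I\oplus0)$ and $d_\alpha=d_{\Gamma_0,\alpha}$. We will see that the designs $\Gamma_0(\varphi+t\alpha)$ are optimal for the reference system.

We first introduce coordinates near the image of $\Gamma_0$. Let $U_\theta=\bigoplus_i(O_{\theta_i}\oplus I\oplus I)$. Let $Z(z)$, $z\in\R^d$, be the general skew-symmetric matrix that couples the range and the kernel of $\Gamma_0(0)$ within each node, with the entry inside each plane set to zero. Here $d=\sum_ip_i(n_i-p_i)-k$. Define
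\[
\Theta(\theta,z)=U_\theta\,e^{Z(z)}\,\Gamma_0(0)\,e^{-Z(z)}\,U_\theta\T .
\]
For $\theta\in(\R/2\pi\Z)^k$ and small $z$, this is an analytic $2^k$-fold covering of a neighborhood of the image of $\Gamma_0$ in $\G$. Its deck transformations add $\pi$ to some of the $\theta_i$ and change the signs of some entries of $z$.

If some $a_i\ge1$, poor designs have unbounded covariance. We remove this difficulty by giving such designs a little free information. Let $I_0$ be the projection onto the planes. When $d_\alpha(\Pi,\Pi')=0$, the quadratic form
\begin{align}\label{E:form}
|x-A_\alpha x'|^2+x\T\Pi x+{x'}\T\Pi'x'+|(I-I_0)x'|^2
\end{align}
is positive definite in $(x,x')$. To see this, let $\Pi=\Gamma_0(\theta)$ and suppose that the form vanishes. Then $x'$ lies in the planes and is orthogonal to the lines at angles $\theta_i-\alpha_i$. Hence $x=A_\alpha x'$ lies in the range of $\Pi$, so $x=0$ and $x'=0$. By compactness, there is $r_0>0$ such that \eqref{E:form} is uniformly positive definite for $d_\alpha(\Pi,\Pi')\le r_0$.

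Extend each design to negative times in any way, fix $\delta\in(0,1]$, and put
\begin{align}\label{E:surrogate}
\hat R_t=\rho\Pi_t+\delta\chi_tI_0,\qquad
\chi_t=\min\big\{1,\max\{0,\,2d_\alpha(\Pi_t,\Pi_{t-1})/r_0-1\}\big\}.
\end{align}
Let $\hat P_t$ solve \eqref{E:kalman} for the perturbed system with $\hat R_t$ in place of $R_t$. Then $\hat P_t\preceq P_t$, with equality if all the defects are at most $r_0/2$.

\begin{lem}\label{L:memory}
Fix $w_\pm$ and $\delta$. There are $r>0$ and $\lambda\in(0,1)$ such that, for all $\alpha$ and all small $\Delta$, there are functions $F_m:\G^{m+1}\to\R$, $m\ge0$, with the following properties. We write $F=\sum_mF_m$, and a superscript $0$ indicates $\Delta=0$.
\begin{itemize}
\item[(a)] For each $\Sigma_0$, the difference $\tr(\hat P_t)-F(\Pi_t,\Pi_{t-1},\dots)$ is exponentially small in $t$, uniformly over designs.
\item[(b)] $|F_m|\le K\lambda^m$. Moreover, $F_m$ is $K\lambda^m$-Lipschitz, in the maximum norm, as a function of $\alpha$, $\Delta$ and its $m+1$ arguments.
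\item[(c)] When its arguments are $\Theta(x_j)$ with $x_j=(\theta_j,z_j)$, $0\le j\le m$, the function $F_m$ is holomorphic in $(\alpha,x_0,\dots,x_m)$ on the domain
\[
|\mathrm{Im}\,\alpha|<r,\quad|\mathrm{Im}\,\theta_j|<r,\quad|z_j|<r,\quad|\theta_j-\theta_{j+1}-\alpha|<r .
\]
On this domain $|F_m|\le K\lambda^m$ and $|F_m-F_m^0|\le K|\Delta|\lambda^m$.
\item[(d)] On this domain $F_m^0$ depends only on the $z_j$ and the $\theta_j-\theta_{j+1}-\alpha$. Its first derivatives in the $z_j$ vanish when all $z_j=0$.
\end{itemize}
\end{lem}

\begin{pf}
Let $\mathcal J$ be the bounded block-tridiagonal operator on $\ell^2$ with quadratic form
\[
\sum_{j\ge0}\Big[(v_j-Av_{j+1})\T\W^{-1}(v_j-Av_{j+1})+v_j\T\hat R_{t-j}v_j\Big].
\]
Suppose first that $\Delta=0$. The first term controls $(I-I_0)v_j$. The vector $I_0v_j$ is controlled by the second term if $\chi_{t-j}=1$, and by \eqref{E:form} otherwise. Thus $\mathcal J\succeq cI$, and this persists for small $\Delta$. For a fixed small $\kappa>0$, the norm $\|I-\kappa\mathcal J\|$ is then bounded by a constant less than one. Define
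\[
F_m=\kappa\,\tr\big[(I-\kappa\mathcal J)^m\big]_{00},\qquad\text{so that}\qquad F=\tr[\mathcal J^{-1}]_{00}.
\]
Since $\mathcal J$ is tridiagonal, $F_m$ involves only $\Pi_t,\dots,\Pi_{t-m}$. The operator $\mathcal J$ is Lipschitz in the data. This gives (b), after enlarging $\lambda$ to absorb a factor $m$. For small $r$, the $\chi$'s vanish at the real points of the domain in (c). At its complex points, the operator is within $O(r)$ of the one at the real parts. This gives (c).

The matrix $\hat P_t$ is the $00$ block of the inverse of the posterior information matrix of $(X_t,\dots,X_0)$. That matrix agrees with the leading $t+1$ block rows and columns of $\mathcal J$, except in its last diagonal block. The argument above shows that it is uniformly positive definite when $\Sigma_0=I$, and hence for each fixed $\Sigma_0$. Expand both inverses in Neumann series with a common small $\kappa$. The $00$ blocks of the terms of order at most $t$ agree, and (a) follows.

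For (d), substitute $U_{\theta_j}v_j$ for $v_j$. This preserves $F_m^0$ and $\W_0$. It replaces the $j$-th sensor by $\Theta(0,z_j)$ and the $j$-th copy of $A_\alpha$ by $A_{\alpha-\theta_j+\theta_{j+1}}$. Next, $F_m^0$ is unchanged when we reverse the sign of one $+$ or $-$ block of coordinates. Every entry of $z$ changes sign under some such reversal, so the first derivatives in the $z_j$ vanish at zero.
\end{pf}

We now solve the problem in one plane. Given $a,w>0$, let $f(q)=q/(a^2+wq)$. This function is increasing, strictly concave and bounded on $[0,\infty)$. Choose $q_+,q_->0$ with
\begin{align}\label{E:steady}
q_-=f(q_+),\qquad q_+=f(q_-)+\rho,
\end{align}
which is possible because $f\circ f+\rho$ has a positive fixed point. We have $q_+>q_-$, since otherwise $q_-\le f(q_-)=q_+-\rho<q_-$.

\begin{lem}\label{L:plane}
Let $n=2$, $A=aO_{\alpha-\pi/2}$ and $\W=\Sigma_0=wI$. Let $R_t=\rho_tL_{\theta_t}+\delta_tI$, where $0\le\rho_t\le\rho$ and $0\le\delta_t\le\bar\delta$. Put $y_t=\mathrm{dist}(\theta_t-\theta_{t-1}-\alpha,\pi\Z)$. There are $c_1,K_1>0$, depending only on $a,w,\rho,\bar\delta$, such that
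\[
\sum_{t=0}^T\tr(P_t)\ge(T+1)\Big(\frac1{q_+}+\frac1{q_-}\Big)-K_1+\sum_{t=1}^T\big[c_1(y_t^2+\rho-\rho_t)-K_1\delta_t\big].
\]
\end{lem}

\begin{pf}
Let $q_t^+\ge q_t^-$ be the eigenvalues of $Q_t=P_t^{-1}$. They are at most $w^{-1}+\rho+\bar\delta$. For $t\ge1$, the matrix $\tilde Q_t=Q_t-\rho_tL_{\theta_t}$ has eigenvalues $\tilde q_t^\pm=f(q_{t-1}^\pm)+\delta_t$. By interlacing, $b_t=\tilde q_t^+-q_t^-\ge0$. Comparing traces gives
\begin{align}\label{E:eig}
q_t^-=f(q_{t-1}^+)+\delta_t-b_t,\qquad q_t^+=f(q_{t-1}^-)+\delta_t+\rho_t+b_t .
\end{align}

We introduce multipliers for these two equations. Put $f'_\pm=f'(q_\pm)$. Since $f'(q)\le f(q)/q$, equation \eqref{E:steady} gives $f'_+<1$ and $f'_+f'_-<1$. So the equations $\mu_\pm=q_\pm^{-2}+f'_\pm\mu_\mp$ have a positive solution. Since $f'_+<f'_-$ and $q_-<q_+$,
\[
(1-f'_+f'_-)(\mu_--\mu_+)=\frac{1-f'_+}{q_-^2}-\frac{1-f'_-}{q_+^2}>0 .
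\]
The function $g_\pm(q)=1/q+\mu_\pm q-\mu_\mp f(q)$ is strongly convex on bounded subintervals of $(0,\infty)$ and is minimized at $q_\pm$. Summing \eqref{E:eig} with the weights $\mu_-$ and $\mu_+$, we get
\[
\sum_{t=0}^T\tr(P_t)=\sum_{t=1}^T\big[g_+(q_t^+)+g_-(q_t^-)-\mu_+\rho_t+(\mu_--\mu_+)b_t-(\mu_++\mu_-)\delta_t\big]+O(1).
\]
By \eqref{E:steady}, each summand is at least $1/q_++1/q_-+cs_t-K\delta_t$, where
\[
s_t=(q_t^+-q_+)^2+(q_t^--q_-)^2+b_t+\rho-\rho_t .
\]

It remains to show that $y_t^2\le K(s_t+s_{t-1})$ for $t\ge2$. Let $\psi_t$ be the angle between the measured line and the lower eigenspace of $\tilde Q_t$. Let $\psi_t'$ be its angle with the upper eigenspace of $Q_t$. Computing each of $\det(Q_t-\tilde q_t^+I)$ and $\det(\tilde Q_t-q_t^-I)$ in two ways gives
\[
\rho_t(\tilde q_t^+-\tilde q_t^-)\sin^2\psi_t=b_t(q_t^+-\tilde q_t^+),\qquad
\rho_t(q_t^+-q_t^-)\sin^2\psi_t'=b_t(q_t^--\tilde q_t^-).
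\]
Since $y_t$ is bounded, we may assume that $s_t+s_{t-1}$ is small. Then $\rho_t$, $\rho_{t-1}$, $q_{t-1}^+-q_{t-1}^-$ and $\tilde q_t^+-\tilde q_t^-$ are bounded below. Hence $\psi_t^2\le Kb_t$ and $(\psi_{t-1}')^2\le Kb_{t-1}$. The lower eigenspace of $\tilde Q_t$ is the upper eigenspace of $Q_{t-1}$ rotated by $\alpha$. Therefore $y_t\le\psi_t+\psi_{t-1}'$, which proves the claim.
\end{pf}

\begin{prop}\label{Pr:reference}
The numbers $w_\pm$ and $\delta$ can be chosen so that, for some $J^0$ and $c_0>0$, every $\alpha$ and every design satisfy
\begin{align}\label{E:coercive}
\sum_{t=0}^TF^0(\Pi_t,\Pi_{t-1},\dots)\ge(T+1)J^0-K+c_0\sum_{t=1}^Td_\alpha(\Pi_t,\Pi_{t-1})^2 .
\end{align}
Moreover, $F^0=J^0$ along every design $\Gamma_0(\varphi+t\alpha)$, $t\in\Z$.
\end{prop}

\begin{pf}
By Lemma~\ref{L:memory}(a), we may replace $F^0$ by $\tr(\hat P_t)$ with $\Sigma_0=\W_0$. The nodes then decouple. Fix one node and one time, and drop their indices. Write $\Pi=C\T C$, where $CC\T=I_p$ and $C=[C_0\ C_+\ C_-]$ is split according to the three summands. Since $C_+$ has $p-1$ columns, there is a unit vector $v$ with $C_+\T v=0$. Put
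\[
\zeta_+=p-1-\|C_+\|_F^2=\|(I-vv\T)[C_0\ C_-]\|_F^2,\qquad\zeta_-=|C_-\T v|^2,
\]
and choose $\theta$ with $C_0\T vv\T C_0=(1-\zeta_-)L_\theta$. Then
\begin{align}\label{E:dist}
\|\Pi-\Gamma_0(\theta)\|_F^2=2p-2\,\tr(\Pi\Gamma_0(\theta))\le2(\zeta_++\zeta_-).
\end{align}
Let $\ell$ be the least eigenvalue of $C_+\T C_+$, with $\ell=1$ if $p=1$. Put $\kappa=(\rho^{-1}+w_+\ell)^{-1}$. Note that $\zeta_+\le p(1-\ell)$. We take $w_+\ge1/\rho$, so that $\kappa w_+\ge1/2$.

For the plane, the $\pm$ coordinates act as additional white measurement noise. The information it receives is therefore at most
\[
C_0\T(\rho^{-1}I+w_+C_+C_+\T)^{-1}C_0+\delta\chi I\preceq\rho(1-\zeta_-)L_\theta+(\kappa\zeta_++\delta\chi)I .
\]
Lemma~\ref{L:plane} applies to the right side with $\bar\delta=\rho p+1$.

The $\pm$ blocks of $\hat P$ dominate $(w_\pm^{-1}I+\rho C_\pm\T C_\pm)^{-1}$. So the trace of the $+$ block exceeds $(p-1)/(w_+^{-1}+\rho)$ by at least
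\[
\frac1{w_+^{-1}+\rho\ell}-\frac1{w_+^{-1}+\rho}=\frac{\kappa w_+(1-\ell)}{w_+^{-1}+\rho}\ge\frac{\kappa w_+\zeta_+}{2\rho p}.
\]
The trace of the $-$ block is at least $(n-p-1)w_--\rho w_-^2(\zeta_++\zeta_-)$.

Let $J^0$ be the sum over the nodes of $1/q_++1/q_-+(p-1)/(w_+^{-1}+\rho)+(n-p-1)w_-$. Up to a bounded total error, each node at each time adds an excess cost of at least
\[
c_1(y^2+\rho\zeta_-)+\Big(\frac{w_+}{2\rho p}-K_1\Big)\kappa\zeta_+-\rho w_-^2(\zeta_++\zeta_-)-K_1\delta\chi .
\]
Take $w_+\ge4\rho pK_1$ for every node, and then take $w_-$ small. The expression is now at least $c(y^2+\zeta_++\zeta_-)-K_1\delta\chi$. By \eqref{E:dist}, the sum of the first terms over nodes and times is at least $c\sum_td_\alpha(\Pi_t,\Pi_{t-1})^2-K$. Since $\chi_t\le4d_\alpha(\Pi_t,\Pi_{t-1})^2/r_0^2$, a small $\delta$ gives \eqref{E:coercive}.

Along $\Gamma_0(\varphi+t\alpha)$, the recursion has a solution whose information in each plane is $q_+$ along the measured line and $q_-$ across it. Its cost is $J^0$ at every time. Since $F^0$ is constant along this design, Lemma~\ref{L:memory}(a) gives $F^0=J^0$.
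\end{pf}

We fix these values of $w_\pm$ and $\delta$. Let $\beta(y)$ be the value of $F^0$ along $\Gamma_0(\varphi+t(\alpha+y))$, for small $y$. By Lemma~\ref{L:memory}, it is analytic and independent of $\varphi$ and $\alpha$. By Proposition~\ref{Pr:reference}, it has a nondegenerate minimum $\beta(0)=J^0$.

\subsection{Perturbed Design Problem}\label{S:kam}
Choose $\gamma>0$ and a compact set $\Omega\subset[0,2\pi]^k$ of typical frequencies, of relative measure at least $1-\eta/2$, such that
\begin{align}\label{E:dioph}
|e^{\mathrm i\nu\cdot\omega}-1|\ge\gamma|\nu|^{-k-1}\qquad\text{for all }\omega\in\Omega,\ \nu\in\Z^k\setminus\{0\}.
\end{align}
This is possible because \eqref{E:dioph} fails on a set of measure $O(\gamma)$. Constants may now depend on $\gamma$, but not on $\omega\in\Omega$.

For a $2\pi$-periodic analytic function $v$ of $\varphi\in\R^k$, let $\av v$ be its mean, $Dv$ its Jacobian, and $\|v\|_s$ its supremum on the strip $|\mathrm{Im}\,\varphi|<s$. Put $(Sv)(\varphi)=v(\varphi+\omega)$. Fourier expansion and \eqref{E:dioph} show that $1-S$ and $1-S^{-1}$ can be inverted on functions of mean zero, with
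\begin{align}\label{E:small}
\|(1-S^{\pm1})^{-1}v\|_{s-\sigma}\le K\sigma^{-2k-1}\|v\|_s .
\end{align}

We look for a design $\Theta(h(\varphi+t\omega))$, where $h(\varphi)=(\varphi,0)+u(\varphi)$ and $u$ is small and periodic. Let $\iota=\binom{I_k}{0}\in\R^{(k+d)\times k}$, and call $u$ \emph{normalized} if $\av{\iota\T u}=0$. In the coordinates of Lemma~\ref{L:memory}(c), the cost of this design averaged over $\varphi$ is
\[
\mathcal F(u,\omega)=\av{F(h(\varphi),h(\varphi-\omega),h(\varphi-2\omega),\dots)} .
\]
Its gradient in $u$ is
\[
E(u)(\varphi)=\sum_{m\ge0}\sum_{j=0}^m(\partial_jF_m)\big(h(\varphi+j\omega),\dots,h(\varphi+(j-m)\omega)\big),
\]
where $\partial_j$ is the gradient in $x_j$. The derivative of $E$ in $u$ is a symmetric operator $\mathcal H=\sum_{l\in\Z}H_l(\varphi)S^l$. By Cauchy's estimates, its coefficients decay exponentially in $|l|$. Translating the argument of $h$ preserves $\mathcal F$ and translates $E$. Hence
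\begin{align}\label{E:translation}
\av{Dh\T E}=0,\qquad\mathcal H\,Dh=DE .
\end{align}
By Lemma~\ref{L:memory}(d), for every real $\omega$ close to $\alpha$,
\begin{align}\label{E:unperturbed}
E(0)=0\quad\text{and}\quad\mathcal F(0,\omega)=\beta(\omega-\alpha)\qquad\text{when }\Delta=0 .
\end{align}

The next lemma inverts $\mathcal H$ up to an error of the size of $E$. It adapts the factorizations of \cite{salamon,levi,llave}.

\begin{lem}\label{L:linear}
There are $\epsilon_1,b>0$ with the following property. Let $\omega\in\Omega$ and $0<\sigma<s\le r/4$. Suppose that $|\Delta|$, $|\alpha-\omega|$, $\|u\|_s$ and $\|Du\|_s$ are at most $\epsilon_1$. Then $\mathcal H=\mathcal H'+\mathcal H''$, where
\begin{itemize}
\item[(a)] $\|\mathcal H''v\|_{s-\sigma}\le K\sigma^{-b}\|E\|_s\|v\|_{s-\sigma}$;
\item[(b)] if $\av{Dh\T g}=0$, then $\mathcal H'v=g$ has a unique normalized analytic solution, and $\|v\|_{s-\sigma}\le K\sigma^{-b}\|g\|_s$.
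\end{itemize}
\end{lem}

\begin{pf}
Let $M=\big[Dh\ \ \binom0{I_d}\big]$, which is close to the identity. Put
\[
\mathcal B=M\T\mathcal HM=\sum_lB_lS^l,\qquad\mathcal D=\mathrm{diag}(1-S^{-1},I_d),\qquad\mathcal D^*=\mathrm{diag}(1-S,I_d).
\]
By \eqref{E:translation}, $\sum_lB_l\iota=M\T DE$.

\emph{Factorization.} The operator $S^l-1$ equals $1-S^{-1}$ times a signed sum of $|l|$ powers of $S$, whose coefficients add up to $l$. Applying this to the first $k$ columns of $\mathcal B$ gives $\mathcal B=\mathcal B'\mathcal D+M\T DE\,\iota\T$. In the first $k$ rows of $\mathcal B'$, write each term as
\[
g(\varphi)S^l=g(\varphi-l\omega)+(S^l-1)\circ g(\varphi-l\omega),
\]
and factor $1-S$ out of $S^l-1$. We obtain
\begin{align}\label{E:factor}
\mathcal B=\mathcal D^*\mathcal A\mathcal D+\iota G\mathcal D+M\T DE\,\iota\T .
\end{align}
Here $G=[G_1\ G_2]$ is a $k\times(k+d)$ matrix function. The operator $\mathcal A=\sum_l\mathcal A_lS^l$ depends linearly on $\mathcal B$, and $\sum_l\|\mathcal A_l\|_s\le K\sum_l(1+l^2)\|B_l\|_s$. We define $\mathcal H'$ by $M\T\mathcal H'M=\mathcal D^*\mathcal A\mathcal D$.

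\emph{Proof of (a).} Since $\mathcal B$ is symmetric, $\av{\iota\T\mathcal Bv}=\av{DE\T Mv}$ for every $v$. Comparing with \eqref{E:factor} gives
\[
G_2=DE\T\tbinom0{I_d},\qquad(1-S)G_1=DE\T Dh-Dh\T DE .
\]
By \eqref{E:small}, it suffices to show that $\av{G_1}=0$. By construction, $\av{G_1}=\sum_ll\av{\iota\T B_l\iota}$. Fix $m$. Let $N_{jj'}$ be the mean of the $(j,j')$ block of the Hessian of
\[
(\varphi_0,\dots,\varphi_m)\mapsto F_m(h(\varphi_0),\dots,h(\varphi_m)),
\]
evaluated at $\varphi_j=\varphi-j\omega$. The contribution of $F_m$ to $\av{G_1}$ is $\sum_{j,j'}(j-j')N_{jj'}$. Both $\sum_{j'}N_{jj'}$ and $\sum_jN_{jj'}$ are means of derivatives of periodic functions of $\varphi$. They vanish, and so does the contribution.

\emph{Proof of (b).} Let $\mathcal B^0$ and $\mathcal A^0$ be the operators for $\Delta=0$, $\alpha=\omega$ and $u=0$. By Lemma~\ref{L:memory}(d), their coefficients are constant and do not depend on $\omega$. In this case $E=0$ and $G=0$, so $\mathcal B^0=\mathcal D^*\mathcal A^0\mathcal D$. Denote by $\mathcal B^0(\xi)$, $\mathcal A^0(\xi)$, $\mathcal D(\xi)$ the symbols obtained by putting $S=e^{\mathrm i\xi}$.

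Apply \eqref{E:coercive} to the design $\Theta\big((t\alpha,0)+\tau\,\mathrm{Re}(e^{\mathrm i\xi t}v_0)\big)$, where $v_0\in\mathbb C^{k+d}$ and $\xi\notin\pi\Z$. Divide by $T$, let $T\to\infty$, and expand to second order in $\tau$. This gives $\mathcal B^0(\xi)\succeq c\,\mathcal D(\xi)^*\mathcal D(\xi)$. Hence $\mathcal A^0(\xi)\succeq cI$, and by continuity this holds for every $\xi$. The inverse symbol is smooth, so $(\mathcal A^0)^{-1}$ is an absolutely summable combination of shifts. It is therefore bounded for $\|\cdot\|_s$.

Since $\mathcal A-\mathcal A^0=O(\epsilon_1)$, the operator $\mathcal A$ has a bounded inverse when $\epsilon_1$ is small. The matrix $\av{\iota\T\mathcal A^{-1}\iota}$ also has a bounded inverse, because it is close to $\iota\T\mathcal A^0(0)^{-1}\iota\succ0$.

We now solve $\mathcal D^*\mathcal A\mathcal DM^{-1}v=M\T g$ in three steps. Since $\av{Dh\T g}=0$, the equation $\mathcal D^*v_1=M\T g$ determines $v_1$ up to a constant in the range of $\iota$. Exactly one choice of this constant makes $v_2=\mathcal A^{-1}v_1$ satisfy $\av{\iota\T v_2}=0$. Then $\mathcal Dv_3=v_2$ determines $v_3$ up to another such constant. As $\av{\iota\T Dh}=I_k$, exactly one choice makes $v=Mv_3$ normalized. The estimate follows from two applications of \eqref{E:small}.
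\end{pf}

The designer is free to choose the frequency as well as the profile, so we need $\mathcal F$ to be stationary in both. We fix $\omega$ and adjust $\alpha$.

\begin{prop}\label{Pr:kam}
Let $s_0=r/4$. There is $K_2$ such that the following holds for all small $\epsilon$ and all $|\Delta|\le\epsilon$. For each $\omega\in\Omega$ there are $\alpha=\alpha(\omega)$ and a real, normalized $u$ with
\begin{align}\label{E:kam}
E(u)=0,\quad\partial_\omega\mathcal F(u,\omega)=0,\quad|\alpha-\omega|+\|u\|_{s_0/2}+\|Du\|_{s_0/2}\le K_2\epsilon .
\end{align}
For these $\omega,\alpha,\Delta$, no other normalized $u$ with this bound solves $E(u)=0$. The map $\omega\mapsto\alpha(\omega)-\omega$ is $K\epsilon$-Lipschitz on $\Omega$.
\end{prop}

\begin{pf}
\emph{Existence of $u$.} Fix $\omega\in\Omega$ and any $\alpha$ with $|\alpha-\omega|\le\epsilon_1$. Put $\sigma_j=2^{-j}s_0/8$ and $s_{j+1}=s_j-2\sigma_j$, so that $s_j\downarrow s_0/2$. Start from $u_0=0$. Let $u_{j+1}=u_j+v_j$, where $v_j$ is the normalized solution of $\mathcal H'v_j=-E(u_j)$ and the operator is evaluated at $u_j$. This equation is solvable by \eqref{E:translation}.

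Write $e_j=\|E(u_j)\|_{s_j}$. By \eqref{E:unperturbed} and Lemma~\ref{L:memory}(c), $e_0\le K\epsilon$. Lemma~\ref{L:linear} and Taylor's formula give
\[
\|v_j\|_{s_{j+1}}+\|Dv_j\|_{s_{j+1}}\le K\sigma_j^{-b-1}e_j,\qquad e_{j+1}\le K\sigma_j^{-2b}e_j^2 .
\]
For small $\epsilon$, induction gives $e_j\le2^{-(2b+2)j}e_0$ and $\|u_j\|_{s_j}+\|Du_j\|_{s_j}\le K\epsilon\le\epsilon_1$. So the iteration continues indefinitely. It converges to a real, normalized solution $u_{\omega,\alpha}$ of $E(u)=0$.

\emph{Dependence on the parameters.} Let $u$ and $u'$ be normalized solutions of size $O(\epsilon)$ for the parameters $(\omega,\alpha)$ and $(\omega',\alpha')$. Put $v=u'-u$ and $\tau=|\omega-\omega'|+|\alpha-\alpha'|$. At the parameters $(\omega,\alpha)$ we have $\|E(u')\|_{s_0/4}\le K\tau$. At $u$ we have $\mathcal H=\mathcal H'$, because $E(u)=0$. Taylor's formula, Lemma~\ref{L:linear}(b) and the three-lines theorem give
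\[
\|v\|_{s_0/8}\le K\big(\tau+\|v\|_{s_0/4}^2\big)\le K\big(\tau+\|v\|_{3s_0/8}\|v\|_{s_0/8}\big)\le K\tau+K\epsilon\|v\|_{s_0/8}.
\]
Hence $\|v\|_{s_0/8}\le K\tau$. The case $\tau=0$ is the uniqueness statement.

\emph{Choice of $\alpha$.} Let $\Xi(u,\omega,\alpha)=\partial_\omega\mathcal F(u,\omega)-\nabla\beta(\omega-\alpha)$, and measure $u$ in the norm $\|\cdot\|_{s_0/8}$. By Lemma~\ref{L:memory}(c), $\Xi$ has bounded second derivatives, since differentiation introduces only polynomial factors in $m$. By the same lemma, the perturbation $\Delta$ changes $\Xi$ and its first derivatives by $O(\epsilon)$. By \eqref{E:unperturbed}, $\Xi$ and its first derivatives in $(u,\omega,\alpha)$ vanish when $u=0$ and $\Delta=0$.

It follows that $(\omega,\alpha)\mapsto\Xi(u_{\omega,\alpha},\omega,\alpha)$ has size and Lipschitz constant $O(\epsilon)$. The map $\nabla\beta$ is a local diffeomorphism fixing $0$, so $\partial_\omega\mathcal F=0$ holds if
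\[
\alpha=\omega-(\nabla\beta)^{-1}\big(-\Xi(u_{\omega,\alpha},\omega,\alpha)\big).
\]
The right side is a contraction of the ball $|\alpha-\omega|\le\epsilon_1$. Its fixed point $\alpha(\omega)$ has the stated properties.
\end{pf}

\subsection{Optimality Guarantees}\label{S:verify}
Equation \eqref{E:kam} is only a first-order condition. We now compare the design it defines with all other designs. The idea is that, in suitable coordinates, the perturbed cost differs from a reference cost by a constant per step and a small multiple of the squared defects.

\begin{prop}\label{Pr:verify}
Let $\epsilon$ be small and $|\Delta|\le\epsilon$. Suppose that \eqref{E:kam} holds for some $\omega\in\Omega$ and some real, normalized $u$. Then $(A_\alpha+\Delta_A,\W_0+\Delta_W)$ has a quasi-periodic optimum with profile $\Gamma=\Theta\circ h$ and frequency $\omega$.
\end{prop}

\begin{pf}
Apply a deck transformation to $h$, and translate its argument back by the same multiples of $\pi$. The result is another normalized solution, so by uniqueness it equals $h$. Thus $\Gamma$ is $\pi$-periodic in each variable. It is $C^1$-close to $\Gamma_0$, so it embeds $(\R/\pi\Z)^k$.

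\emph{A comparison design.} Fix a small neighborhood of the image of $\Gamma_0$, independent of $\epsilon$, and let $(\Pi_t)$ be any design. If $\Pi_t$ lies in this neighborhood, write
\[
\Pi_t=\Theta\big(h(\varphi_t)+(0,z_t)\big),\qquad\tilde\Pi_t=\Theta(\varphi_t,z_t).
\]
We choose the lifts $\varphi_t\in\R^k$ successively, so that $y_t=\varphi_t-\varphi_{t-1}-\omega$ lies in $[-\pi/2,\pi/2]^k$. If $\Pi_t$ is outside the neighborhood, put $\tilde\Pi_t=\Pi_t$ and $z_t=0$, and choose any $\varphi_t$ obeying the same rule. Set $\mathbf y_t=(y_t,z_t)$ and $e_t=d_\omega(\tilde\Pi_t,\tilde\Pi_{t-1})$. Then
\begin{align}\label{E:compare}
\|\Pi_t-\tilde\Pi_t\|_F\le K\epsilon,\qquad|\mathbf y_t|\le Ke_t,\qquad d_{\Gamma,\omega}(\Pi_t,\Pi_{t-1})\le Ke_t .
\end{align}
Indeed, if both sensors lie in the neighborhood, both defects are comparable to $|y_t|+|z_t|+|z_{t-1}|$. Otherwise $e_t\ge c$.

Let $\tilde F=\sum_m\tilde F_m$ be the function $F^0$ for the reference system with parameter $\omega$ in place of $\alpha$. Put
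\[
\Phi_{m,t}=F_m(\Pi_t,\dots,\Pi_{t-m})-\tilde F_m(\tilde\Pi_t,\dots,\tilde\Pi_{t-m}),\qquad\bar e_{m,t}=\sum_{j=0}^me_{t-j}.
\]
By Lemma~\ref{L:memory}(b), $|\Phi_{m,t}|\le K\epsilon\lambda^m$.

\emph{Expansion.} When $\bar e_{m,t}$ is below a small constant, $\Phi_{m,t}$ is a fixed function of $\varphi_t$ and $\mathbf y_t,\dots,\mathbf y_{t-m}$. By Lemma~\ref{L:memory}(c), this function is holomorphic and $O(\epsilon\lambda^m)$ on a domain $|\mathrm{Im}\,\varphi_t|<c$, $\sum_j|\mathbf y_{t-j}|<c$. Expand it to first order in the $\mathbf y$'s, and use $|\varphi_t-\varphi_{t-j}-j\omega|\le K\bar e_{m,t}$. We get
\begin{align}\label{E:taylor}
\Phi_{m,t}=g_m(\varphi_t)+\sum_{j=0}^mb_{m,j}(\varphi_{t-j}+j\omega)\cdot\mathbf y_{t-j}+O(\epsilon\lambda^m\bar e_{m,t}^{\,2}),
\end{align}
where $g_m$ and $b_{m,j}$ are periodic, independent of the design, and $O(\epsilon\lambda^m)$ on a fixed strip. Equation \eqref{E:taylor} also holds when $\bar e_{m,t}$ is not small, because all its other terms are then $O(\epsilon\lambda^m(1+\bar e_{m,t}))$.

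Let $g=\sum_mg_m$. By \eqref{E:small}, we can write $g(\varphi)=\av g+\Psi(\varphi)-\Psi(\varphi-\omega)$, with $\Psi=O(\epsilon)$ on a smaller strip. Therefore
\[
g(\varphi_t)=\av g+\Psi(\varphi_t)-\Psi(\varphi_{t-1})-D\Psi(\varphi_t-\omega)\,y_t+O(\epsilon|y_t|^2).
\]
Sum \eqref{E:taylor} over $m$ and $t$, use $\bar e_{m,t}^{\,2}\le(m+1)\sum_{j\le m}e_{t-j}^2$, and collect the coefficient of each $\mathbf y_t$. For a continuous periodic function $\mathbf b$ that does not depend on the design, we obtain
\begin{align}\label{E:normal}
\sum_{t=0}^TF(\Pi_t,\dots)=\sum_{t=0}^T\Big[\tilde F(\tilde\Pi_t,\dots)+\av g+\mathbf b(\varphi_t)\cdot\mathbf y_t+O(\epsilon e_t^2)\Big]+O(1).
\end{align}

\emph{The linear term vanishes.} Take $\nu\in\R^k$ and trigonometric polynomials $\xi$ and $\zeta$ with values in $\R^k$ and $\R^d$. For small $\tau$, apply \eqref{E:normal} to the design with
\[
\varphi_t=\psi_t+\tau\xi(\psi_t),\qquad z_t=\tau\zeta(\psi_t),\qquad\psi_t=\psi+t(\omega+\tau\nu).
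\]
Average over $\psi$, divide by $T+1$, and let $T\to\infty$. The left side becomes $\mathcal F$ evaluated at the map $h\circ(\mathrm{id}+\tau\xi)+(0,\tau\zeta)$ and the frequency $\omega+\tau\nu$. By \eqref{E:kam}, its derivative at $\tau=0$ is zero. The average of $\tilde F$ is smooth in $\tau$ and is minimal at $\tau=0$ by Proposition~\ref{Pr:reference}. The error term is $O(\tau^2)$. Hence
\[
\av{\mathbf b\cdot(\nu+(1-S^{-1})\xi,\ \zeta)}=0 .
\]
By \eqref{E:dioph}, every trigonometric polynomial has the form $\nu+(1-S^{-1})\xi$. So $\mathbf b=0$.

\emph{Conclusion.} Put $\bar J=J^0+\av g$. Combining $P_t\succeq\hat P_t$, Lemma~\ref{L:memory}(a), \eqref{E:normal} and \eqref{E:coercive}, we find that every design satisfies
\[
\sum_{t=0}^T\tr(P_t)\ge(T+1)\bar J-K+(c_0-K\epsilon)\sum_{t=1}^Te_t^2 .
\]
Only the additive constant depends on $\Sigma_0$. For small $\epsilon$, this and \eqref{E:compare} give Definition~\ref{D:qp}(i) with $\bar J$ in place of $J^*$.

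Now let $\Pi_t=\Gamma(\varphi+t(\omega+y))$ for $t\in\Z$, with $y$ small. Every $\chi_t$ vanishes, so $P_t=\hat P_t$. Also $\tilde F=\beta(y)=J^0+O(|y|^2)$ and $e_t\le K|y|$. Thus \eqref{E:normal} gives Definition~\ref{D:qp}(ii) with $\bar J$ in place of $J^*$. Taking $y=0$ shows that $\bar J=J^*$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{T:main}]
By Proposition~\ref{Pr:kam}, $|\alpha(\omega)-\alpha(\omega')|\ge(1-K\epsilon)|\omega-\omega'|$ on $\Omega$. So the measure of $\alpha(\Omega)$ is at least $(1-K\epsilon)^k$ times that of $\Omega$. This set lies within $K_2\epsilon$ of $[0,2\pi]^k$. For small $\epsilon$, it therefore fills a fraction at least $1-\eta$ of the cube. Proposition~\ref{Pr:verify} gives (a).

Consider the pairs $(\alpha,\Delta)$, with $\alpha\in[0,2\pi]^k$ and $|\Delta|\le\epsilon$, that satisfy the hypothesis of Proposition~\ref{Pr:verify}. They form a compact set, by Montel's theorem and the compactness of $\Omega$. Every section with $\Delta$ fixed has relative measure at least $1-\eta$. By Fubini's theorem, so does some section with $\alpha$ fixed. This proves (b).
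\end{pf}

\subsection{Sensor Scheduling Problem}\label{S:library}
We return to Problem~\ref{P:schedule}. Its library is chosen freely, and its schedule need not be periodic.

\begin{thm}\label{T:library}
Suppose that $(A,\W)$ has a quasi-periodic optimum with profile $\Gamma$ and frequency $\omega$.
\begin{itemize}
\item[(a)] $J_N>J^*$ for every $N$. For all large $N$,
\[
c\,D_N(\omega)^2\le J_N-J^*\le J_N^{\rm per}-J^*\le K\,D_N(\omega)^2 .
\]
In particular, both gaps are $N^{-2-2/k+o(1)}$ for the systems of Theorem~\ref{T:main}.
\item[(b)] Every design in $\G$ that minimizes $\sum_{t=0}^T\tr(P_t)$ has $\sum_{t=1}^Td_{\Gamma,\omega}(\Pi_t,\Pi_{t-1})^2\le K$, with $K$ independent of $T$.
\item[(c)] For every design in $\G$ with $J=J^*$, the empirical distribution of the sensors converges to the image under $\Gamma$ of the uniform distribution on the torus.
\end{itemize}
\end{thm}

\begin{pf}
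Write $d_t=d_{\Gamma,\omega}(\Pi_t,\Pi_{t-1})$. For each $\Pi\in\G$, choose a phase $\varphi(\Pi)$ such that $\Gamma(\varphi(\Pi))$ is nearest to $\Pi$. The embedding $\Gamma$ is bi-Lipschitz, so
\[
\mathrm{dist}\big(\varphi(\Pi_t)-\varphi(\Pi_{t-1})-\omega,\ \pi\Z^k\big)\le Kd_t .
\]
Suppose that the design takes at most $N$ values. Its first $T$ transitions can be split into cycles of length at most $N$, with fewer than $N$ transitions left over. Around a cycle of length $q$ the phases cancel, so $\mathrm{dist}(q\omega,\pi\Z^k)\le K\sum d_t$. By the Cauchy--Schwarz inequality, $\sum d_t^2\ge c\,q\,D_N(\omega)^2$ on this cycle. Hence $\sum_{t=1}^Td_t^2\ge c(T-N)D_N(\omega)^2$. Definition~\ref{D:qp}(i) gives the lower bound in (a) for every $N$, and $D_N(\omega)>0$ by rational independence.

For the upper bound, choose $q\le N$ and $y$ with $q(\omega+y)\in\pi\Z^k$ and $|y|=D_N(\omega)$. The design $\Gamma(t(\omega+y))$ has period $q$. Since $D_N(\omega)\to0$, Definition~\ref{D:qp}(ii) applies for large $N$.

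Part (b) follows by comparing (i) with (ii) at $y=0$. For (c), inequality (i) shows that the average of $d_t^2$ tends to zero. So every limit of the empirical distributions of $(\Pi_t,\Pi_{t-1})$ is supported on the pairs $(\Gamma(\varphi),\Gamma(\varphi-\omega))$. Its two marginals are equal, so the law of $\varphi$ is invariant under translation by $\omega$. By rational independence, this law is uniform.
\end{pf}

\section{An Example}\label{S:example}
Take two states and one output, with $\W=I$, $\rho=1$ and $A=O_\vartheta$. Then \eqref{E:steady} gives $1/q_+=\sqrt3-1$ and $1/q_-=\sqrt3$. By Lemma~\ref{L:plane}, $J^*=2\sqrt3-1\approx2.46$ for every $\vartheta$. This cost is attained by turning the measured line through $\vartheta+\pi/2$ at each step.

The convex hull of the admissible information matrices contains $I/2$, which has steady-state cost $2$. So the convex relaxation is not exact here, although $\mathsf C$ is a disk.

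Now add a sufficiently small fixed perturbation to $A$ and $\W$, such as a shear or unequal noise levels. No choice of $w_\pm$ is needed in this dimension. By Theorems~\ref{T:main} and~\ref{T:library}, for most $\vartheta$ the optimal line still turns at an irrational mean rate, with an analytic modulation of its angle. The best library of $N$ sensors then loses $N^{-4+o(1)}$.

\section{Conclusion}\label{S:conclusion}
With a bounded gain and fewer outputs than states, infinite-horizon sensor design cannot be reduced exactly to the scheduling of finitely many sensors, even after discarding a null set of systems. Near the reference family, most systems have a quasi-periodic optimum. For these systems, the cost of a finite library is set by how well the optimal frequency is approximated by rationals.

The result is perturbative. We have not estimated $\epsilon$, and we make no claim about the excluded values of $\alpha$ or about systems far from the reference family. It remains open how large the quasi-periodic set is, and whether a single node can require more than one frequency on a set of positive measure.

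\end{document}
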